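# On the Complexity of Representation Learning with Arbitrary Context Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tirinzoni, Pirotta and Lazaric (2023) gave an instance-dependent regret lower bound for contextual linear bandits whose representation must be selected from a given set. Their bound assumes i.i.d. contexts and unique optimal arms, and it does not depend on the context distribution. We remove both assumptions. For every finite set of representations, every instance and every family of context processes, we determine the best regret of a uniformly good strategy up to $o(\log T)$. It is the value of a noiseless online allocation problem, which we reduce to a finite-dimensional convex program in two cases. For i.i.d. contexts, we obtain a bound that stays tight however rare some contexts are. It can be of tabular size where the earlier bound is zero. For adversarial contexts, we obtain the exact constant of $\log T$, which to our knowledge is new even for a single representation. We also show that the earlier bound fails on certain degenerate instances, which our results cover.

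## 1 Introduction

In a contextual linear bandit (CLB), the mean reward $f^\star$ is linear in a known feature map. In *representation learning*, the learner knows only that one of the maps in a set $\Phi$ has this property. The main theorem of Tirinzoni et al. (2023), henceforth TPL, states that every uniformly good strategy has asymptotic regret at least $\mathcal C_{\rm TPL}\log T$. Here $\mathcal C_{\rm TPL}$ is the cost of the cheapest allocation of samples that rules out all alternatives to $f^\star$.

That theorem belongs to a line of work that goes back to Graves and Lai (1997). It includes matching bounds for linear bandits (Lattimore and Szepesvári, 2017), structured bandits (Combes et al., 2017), ergodic MDPs (Ok et al., 2018), CLBs (Hao et al., 2020; Tirinzoni et al., 2020) and general decision problems (Dong and Ma, 2022). In all of these, every context appears at a fixed positive rate, so it does not matter when a sample becomes available.

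Hao et al. (2020) pointed out that such bounds hide the context distribution and may misrepresent finite horizons. Tirinzoni et al. (2020) added distribution-dependent capacity constraints to the allocation problem, and Wagenmaker and Foster (2023) studied the cost of reaching the asymptotic regime. In both works the leading constant is unchanged. For adversarial contexts, regret rates are known (Abbasi-Yadkori et al., 2011; Li et al., 2019), but we know of no exact instance-dependent constant. This leads to the question:

> *What does representation learning cost on a given instance when contexts may be rare, dependent or adversarial?*

We obtain the following results. **(1)** We prove a lower bound for every family of context processes, with ties among optimal arms allowed, and we match it up to $o(\log T)$ (Theorems 1 and 2). **(2)** For i.i.d. contexts, we evaluate the bound for every distribution, including distributions that vary with $T$ (Theorem 3). With a fixed distribution we recover the theorem of TPL, except in a degenerate case where that theorem can fail (Proposition 1). **(3)** For adversarial contexts, the exact constant is the value of a game over the orderings of the contexts (Theorem 4). **(4)** A single rare context can raise the regret from sub-logarithmic to tabular, and the order of the contexts can cost a further factor equal to their number (Section 5).

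## 2 Preliminaries

The sets of contexts $\mathcal X$ and arms $\mathcal A$ are finite, of sizes $X$ and $A$. A *context process* is any law $P$ on $\mathcal X^T$. The sequence $x_{1:T}\sim P$ is independent of the reward noise and of the learner's randomization. In round $t$ the learner sees $x_t$, plays $a_t$, and receives a reward with law $\mathcal N(f^\star(x_t,a_t),1)$.

A *context model* $\mathcal P=(\mathcal P_T)_T$ assigns a nonempty set of processes to each horizon. The model of TPL is $\mathcal P_T=\{\rho^{\otimes T}\}$ for a fixed $\rho$ of full support.

A representation is a map $\phi:\mathcal X\times\mathcal A\to\mathbb R^{d_\phi}$. We write $F_\phi\in\mathbb R^{XA\times d_\phi}$ for its feature matrix and set $\mathcal F_\Phi=\bigcup_{\phi\in\Phi}\operatorname{Im}F_\phi$.

**Assumption 1 (Realizability).** $f^\star\in\mathcal F_\Phi$.

**Learning problem.** Let $\Delta_f(x,a)=\max_bf(x,b)-f(x,a)$.

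**Definition 1.** A strategy may randomize and may depend on $\Phi$, $T$ and $\mathcal P$. Its regret on $f$ is
$$\mathrm{Reg}_T(f)=\sup_{P\in\mathcal P_T}\mathbb E_{f,P}\sum_{t=1}^T\Delta_f(x_t,a_t).$$
It is *uniformly good* if $\mathrm{Reg}_T(f)=o(T^\alpha)$ for all $f\in\mathcal F_\Phi$ and $\alpha>0$.

For example, running UCB separately in each context is uniformly good in every model.

**Notation.** Throughout, $L=\log T$. We let $n_t(x)$ be the number of appearances of $x$ in $x_{1:t}$, and $\ell_t(x)=\log(1+n_t(x))$. An *allocation* is a vector $\eta\in[0,\infty)^{XA}$, and $\|v\|_\eta^2=\sum_{x,a}\eta(x,a)v(x,a)^2$. The set of optimal arms of $f$ in context $x$ is $\mathcal A_f(x)$. We abbreviate $\mathcal A^\star=\mathcal A_{f^\star}$ and $\Delta=\Delta_{f^\star}$, and we use $\inf\emptyset=\infty$.

## 3 Instance-dependent Lower Bound for Arbitrary Contexts

For $f\in\mathbb R^{XA}$ and $\varepsilon>0$, define the alternatives to $f$ in context $x$, and the information against them, by
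$$\Lambda^\varepsilon_x(f)=\{h\in\mathcal F_\Phi:\Delta_h(x,a)\ge\varepsilon\ \ \forall a\in\mathcal A_f(x)\},\qquad I_x^\varepsilon(\eta;f)=\inf_{h\in\Lambda_x^\varepsilon(f)}\tfrac12\|h-f\|_\eta^2 .$$
We omit the argument $f$ when $f=f^\star$.

**Definition 2.** A *plan* $w$ maps each prefix $x_{1:t}$ to a distribution $w_t$ on arms. It generates the allocations $\eta_t(x,a)=\sum_{s\le t}\mathbb 1\{x_s=x\}w_s(a)$. It is *$(f,\varepsilon)$-feasible* if, on every context sequence,
$$I^\varepsilon_x(\eta_t;f)\ \ge\ \ell_t(x)-\varepsilon L\qquad\text{for all }t\le T,\ x\in\mathcal X.\tag{1}$$
The complexity of $f$ is
$$\mathcal C_T^\varepsilon(f,\mathcal P)=\inf_{w\ (f,\varepsilon)\text{-feasible}}\ \sup_{P\in\mathcal P_T}\mathbb E_P\langle\eta_T,\Delta_f\rangle .$$

This is a convex program in which no reward is observed. Its value is nonincreasing in $\varepsilon$.

**Theorem 1.** *Let $\Phi$ be finite and let $\mathcal P$ be any context model. For every uniformly good strategy, every $f^\star\in\mathcal F_\Phi$ and every $\varepsilon\in(0,1]$,*
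$$\mathrm{Reg}_T(f^\star)\ \ge\ \mathcal C_T^\varepsilon(f^\star,\mathcal P)-o(1).$$

The proof is in Appendix C. Constraint (1) requires the information about a context to keep pace with the logarithm of its number of appearances. This must hold at all times, using only samples that have already been available.

When $x$ has a unique optimal arm $a^\star$, the information splits as in TPL. Let $V=F_\phi^\top\operatorname{diag}(\eta)F_\phi$, let $\theta_\eta$ be a least-squares fit of $f^\star$, and let $z=\phi(x,a^\star)-\phi(x,a)$. Projecting $\theta_\eta$ onto $\{z^\top\theta\le-\varepsilon\}$ gives
$$2I_x^\varepsilon(\eta)=\min_{\phi,a:\,z\neq0}\ \underbrace{\|f^\star-F_\phi\theta_\eta\|_\eta^2}_{\text{misspecification}}+\underbrace{(z^\top\theta_\eta+\varepsilon)_+^2/\|z\|_{V^\dagger}^2}_{\text{sub-optimality}},$$
where the second term is read as zero if $z\notin\operatorname{Im}V$.

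### 3.1 The Bound is Tight

Let $\tau=\lceil\sqrt L\rceil$. We call $\mathcal P$ *recurrent* if $\sup_{P\in\mathcal P_T}P(\min_xn_\tau(x)<m)\to0$ for every $m$. Any fixed infinite process in which each context almost surely appears infinitely often gives a recurrent model.

**Theorem 2.** *Let $\Phi$ be finite, let $\mathcal P$ be any context model, and let $\varepsilon_T>0$ tend to zero.*

*(a) For each $f^\star\in\mathcal F_\Phi$ there is a uniformly good strategy with*
$$\mathrm{Reg}_T(f^\star)\le\mathcal C_T^{\varepsilon_T}(f^\star,\mathcal P)+o(\log T).$$

*(b) If $\mathcal P$ is recurrent, a single strategy satisfies this for all $f^\star\in\mathcal F_\Phi$.*

*These strategies have expected regret $O(\log^2T)$ on every $f\in\mathcal F_\Phi$, uniformly over all context sequences.*

Like the algorithms of Lattimore and Szepesvári (2017) and Dong and Ma (2022), ours estimates the instance, follows an optimal allocation for the estimate, and tests before exploiting (Appendix D). Two difficulties arise. Over a union of subspaces the complexity is discontinuous in $f^\star$, and under a general process the coordinates of $\eta_t$ can be of unrelated orders of magnitude. Lemma 4 handles both. It shows that $I_x^\varepsilon(\eta;f)$ is multiplicatively stable in $f$, uniformly in $\eta$, as long as the signs of finitely many linear forms are preserved.

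Choosing $\varepsilon_T\to0$ slowly enough turns the two theorems into an exact characterization.

**Corollary 1.** *Let $\Phi$ be finite and let $c_T\ge 0$ be any sequence. Some uniformly good strategy has $\mathrm{Reg}_T(f^\star)\le c_T+o(\log T)$ if and only if $\mathcal C^\varepsilon_T(f^\star,\mathcal P)\le c_T+o(\log T)$ for every $\varepsilon\in(0,1]$.*

## 4 Specific Context Models

In the two models below, both $\varepsilon$ and the time index can be eliminated. For $x\in S\subseteq\mathcal X$, let $\Lambda(x,S)$ be the set of $h\in\bigcup_{\varepsilon>0}\Lambda_x^\varepsilon$ that agree with $f^\star$ at all pairs $(y,a)$ with $y\in S$ and $a\in\mathcal A^\star(y)$. Put
$$J_x^S(\eta)=\inf_{h\in\Lambda(x,S)}\tfrac12\sum_{y\in S}\sum_a\eta(y,a)\big(h(y,a)-f^\star(y,a)\big)^2,$$
$$\mathcal C(S)=\inf\{\langle\eta,\Delta\rangle:J^S_x(\eta)\ge1\ \ \forall x\in S\}.$$
Thus $\mathcal C(S)$ is the Graves–Lai constant of the problem restricted to the contexts in $S$.

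### 4.1 Arbitrary Context Distributions

**Definition 3.** Let $\rho=\rho_T\in[0,1]^{\mathcal X}$. The model $\mathcal P$ *has frequencies* $\rho$ if there are positive $\delta=\delta_T\to0$ such that, under every $P\in\mathcal P_T$, with probability at least $1-\delta$,
$$T^{-\delta}t\rho(x)-1\le n_t(x)\le T^{\delta}t\rho(x)\qquad\text{for all }t\le T,\ x\in\mathcal X.\tag{2}$$

For every sequence of distributions $\rho_T$, the i.i.d. model $\{\rho_T^{\otimes T}\}$ has frequencies $\rho_T$ (Appendix E).

Label the contexts so that $\rho(1)\ge\dots\ge\rho(X)$. Set $b_k=\min\{L,\log(1/\rho(k))\}$ and $b_{X+1}=L$, and write $[k]=\{1,\dots,k\}$. Define
$$\mathcal C_T(\rho)=\inf_{\eta\ge0}\ \langle\eta,\Delta\rangle\quad\text{s.t.}\quad J_j^{[k]}(\eta)\ge b_{k+1}-b_j\quad\text{for all }1\le j\le k\le X.$$

**Theorem 3.** *Let $\mathcal P$ have frequencies $\rho$. For any $\Phi$, finite or not, every uniformly good strategy satisfies*
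$$\mathrm{Reg}_T(f^\star)\ge\mathcal C_T(\rho)-o(\log T).$$
*If $\Phi$ is finite, then $\mathcal C_T^{\varepsilon_T}(f^\star,\mathcal P)\le\mathcal C_T(\rho)+o(\log T)$ for a sequence $\varepsilon_T\to0$ that does not depend on $f^\star$. Hence Theorem 2 attains the bound.*

Constraint $(j,k)$ has a simple reading. Context $j$ appears about $e^{b_{k+1}-b_j}$ times before context $k+1$ first appears, so it must be resolved to that confidence using only the contexts in $[k]$.

### 4.2 Fixed-distribution Case

**Corollary 2.** *Consider a fixed infinite process with $\liminf_tn_t(x)/t>0$ almost surely for every $x$. Every uniformly good strategy satisfies $\liminf_T\mathrm{Reg}_T(f^\star)/\log T\ge\mathcal C(\mathcal X)$. For finite $\Phi$, one strategy attains this on all instances.*

This is the classical constant, and the corollary includes the model of TPL. For a unique optimal policy $\pi^\star$, their constant $\mathcal C_{\rm TPL}$ is the infimum of $\langle\eta,\Delta\rangle$ subject to the following constraint: $\frac12\|h-f^\star\|^2_\eta\ge1$ whenever $h\in\mathcal F_\Phi$ has $h(x,a)\ge h(x,\pi^\star(x))$ for some $x$ and some $a\ne\pi^\star(x)$. Their Lemma 1 puts this constraint in closed form.

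Call the instance *degenerate* if there are $\phi$, $x$ and $a\neq\pi^\star(x)$ such that some $h\in\operatorname{Im}F_\phi$ agrees with $f^\star$ on all optimal pairs, and every such $h$ has $h(x,a)=h(x,\pi^\star(x))$. This cannot happen for a realizable $\phi$.

**Proposition 1.** *Let $\Phi$ be finite and $\pi^\star$ unique. On nondegenerate instances, $\mathcal C(\mathcal X)=\mathcal C_{\rm TPL}$. There is a degenerate instance with $X=A=|\Phi|=2$ and $\mathcal C_{\rm TPL}\ge2$ on which an anytime uniformly good strategy has regret $o(\log T)$.*

Theorem 1 of TPL therefore needs a nondegeneracy hypothesis. Boundary cases of a similar kind appear in Lattimore and Munos (2014).

### 4.3 Adversarial Contexts

For integers $0\le m_T\le\tau/X$, let $\mathcal P^m_T$ consist of all deterministic sequences in which every context appears at least $m_T$ times in the first $\tau$ rounds. With $m_T=0$ this is the set of all sequences. If $m_T\to\infty$, however slowly, the model is recurrent.

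Consider families $(\eta^\sigma)$ of allocations indexed by the orderings $\sigma=(\sigma_1,\dots,\sigma_X)$ of $\mathcal X$. A family is *non-anticipating* if $\eta^\sigma(\sigma_k,\cdot)$ depends only on $(\sigma_1,\dots,\sigma_k)$. Define
$$\mathcal C_{\rm adv}=\inf_{(\eta^\sigma)\text{ non-anticipating}}\ \max_\sigma\,\langle\eta^\sigma,\Delta\rangle\quad\text{s.t.}\quad J_{\sigma_k}^{\{\sigma_1,\dots,\sigma_k\}}(\eta^\sigma)\ge1\quad\text{for all }\sigma,k.$$

**Theorem 4.** *In the model $\mathcal P^m$, for any $\Phi$, every uniformly good strategy satisfies*
$$\liminf_{T\to\infty}\mathrm{Reg}_T(f^\star)/\log T\ge\mathcal C_{\rm adv}.$$
*If $\Phi$ is finite, then $\mathcal C_T^{\varepsilon_T}(f^\star,\mathcal P^m)\le\mathcal C_{\rm adv}\log T+1$ for $\varepsilon_T=L^{-1/4}$ and large $T$. Hence Theorem 2 attains the bound, with a single strategy if $m_T\to\infty$.*

So the adversary gains nothing by interleaving contexts or bringing them back. It suffices to choose among $X!$ block sequences.

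## 5 Complexity Induced by the Contexts

### 5.1 One rare context can make the best representations useless

A realizable representation is called HLS if the features of the optimal pairs span all its features. With a fixed context distribution, this property permits constant regret in a CLB (Hao et al., 2020; Papini et al., 2021).

**Proposition 2.** *Let $X,A\ge2$ and $f^\star(x,a)=\mathbb 1\{a=1\}$. There is a finite set $\Phi$ of two-dimensional realizable HLS representations with $\mathcal C_{\rm TPL}=0$ and the following property. If context $X$ has probability $p\le1/X$ and the others are equally likely, then*
$$\mathcal C_T(\rho)=2(X-1)(A-1)\min\{\log T,\log(1/p)\}+O(1).$$

Up to time $1/p$, the common contexts cost as much as they would with no representation at all.

### 5.2 Adversarial contexts can be $X$ times harder than any distribution

**Proposition 3.** *For every $\rho$,*
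$$\frac{\mathcal C_T(\rho)}{\log T}\le\max_S\mathcal C(S)\le\mathcal C_{\rm adv}\le\sum_x\mathcal C(\{x\}).$$
*For every $\gamma>0$ there is a two-dimensional CLB with $\mathcal C(S)=2$ for all nonempty $S$ and $\mathcal C_{\rm adv}\ge2X-\gamma$.*

In particular, $\mathcal C_{\rm adv}=0$ exactly when $\Lambda(x,\{x\})$ is empty for every $x$. For a CLB with unique optimal arms, this says that the HLS property holds within each context separately.

### 5.3 Without recurrence, no strategy is optimal on all instances

**Proposition 4.** *For every $X\ge2$ there are a finite $\Phi$ and an i.i.d. model $\{\rho_T^{\otimes T}\}$ such that every uniformly good strategy has an instance $f^\star$ with $\mathcal C_T(\rho)=\Theta(\log T)$ and*
$$\limsup_{T\to\infty}\mathrm{Reg}_T(f^\star)/\mathcal C_T(\rho)\ge\tfrac12\log X.$$

Thus the hypothesis of Theorem 2(b) cannot be dropped. The best way to explore the common contexts can depend on the rewards of contexts that have not yet appeared.

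## 6 Discussion

The instance-dependent cost of representation learning depends on when the contexts arrive, and constraint (1) captures this dependence up to $o(\log T)$. The static allocation problem of earlier work is the special case in which all contexts arrive on the same logarithmic time scale.

Our upper bounds require a finite $\Phi$ and a known horizon. Their lower-order terms depend on the instance, and we have not addressed computation. It would be useful to know whether $\mathcal C_{\rm adv}$ can be approximated without enumerating the orderings.

## A Conventions and Basic Lemmas

The letter $K$ denotes constants that depend only on the instance and on $\Phi$, and may change from line to line. We take $T$ large, so $\ell_t(x)\le L+1\le2L$. Let $\Delta_{\min}$ be the smallest positive gap of $f^\star$. If there is none, all regrets and complexities at $f^\star$ vanish. Inequalities between vectors are coordinatewise, $\mathbf 1$ is the all-ones vector, and $\mathbf 1^\star_S$ is the indicator of the optimal pairs of the contexts in $S$.

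We use four standard facts.

- *Bretagnolle–Huber:* $Q(E^c)+Q'(E)\ge\frac12e^{-\mathrm{KL}(Q,Q')}$ for any laws $Q,Q'$ and event $E$.
- *Ville:* a nonnegative supermartingale started at $1$ ever exceeds $u$ with probability at most $1/u$.
- *Doob:* the running averages of i.i.d. nonnegative variables with mean $\mu$ ever exceed $u\mu$ with probability at most $1/u$.
- *Minkowski–Weyl:* a polyhedron is the sum of a polytope and its recession cone, and a polyhedral cone is finitely generated.

As infima of nonnegative linear functions of $\eta$, both $I^\varepsilon_x$ and $J_x^S$ are nondecreasing, positively homogeneous and superadditive. They are also nondecreasing in $\varepsilon$ and in $S$, respectively.

For an alternative $h$ at $x$, two coordinates of $h-f^\star$ in context $x$ differ by at least $\Delta_{\min}$. Hence
$$I_x^\varepsilon(\eta),\ J_x^S(\eta)\ \ge\ \tfrac14\Delta_{\min}^2\min_a\eta(x,a).\tag{3}$$

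Any strategy *induces* a plan: let $w_t(a)$ be the probability of $a_t=a$ when the strategy is run under $f^\star$ on $x_{1:t}$. On a fixed sequence, $\eta_t$ is then the vector of expected counts, and $\langle\eta_T,\Delta\rangle$ is the expected regret.

**Lemma 1 (Change of measure).** *Let $\Phi$ be arbitrary, take the plan induced by a uniformly good strategy, and fix $h\in\Lambda^\varepsilon_x$. There is a function $D_h\ge0$ of $x_{1:T}$ such that*
$$\tfrac12\|h-f^\star\|_{\eta_t}^2\ge\ell_t(x)-D_h\qquad\text{for all }t\le T.$$
*Moreover, $\sup_P\mathbb E_PD_h=o(L)$, and $\sup_PP(D_h>\gamma L)=o(T^{-\gamma/2})$ for every $\gamma>0$.*

*Proof.* Fix the sequence, and let $r(f)$ be the expected regret on it under $f$. Suppose $n=n_t(x)\ge1$. Let $E$ be the event that arms of $\mathcal A^\star(x)$ are played in $x$ at least $n/2$ times up to round $t$. By Markov's inequality,
$$\mathbb P_h(E)\le\frac{2r(h)}{\varepsilon n},\qquad\mathbb P_{f^\star}(E^c)\le\frac{2r(f^\star)}{\Delta_{\min}n}.$$
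By the chain rule, the KL divergence between the two $t$-round histories is $\frac12\|h-f^\star\|^2_{\eta_t}$. Bretagnolle–Huber and $1+n\le2n$ give the claim with
$$D_h=\log\big(1+8r(h)/\varepsilon+8r(f^\star)/\Delta_{\min}\big).$$
The claim is trivial when $n=0$. Uniform goodness gives $\sup_P\mathbb E_Pe^{D_h}=o(T^\alpha)$ for all $\alpha>0$. Jensen's and Markov's inequalities finish the proof. ∎

**Lemma 2 (Repair).** *There is $K$ such that the following holds whenever $\varepsilon L\ge K$. Given a plan $w$, let $\mathcal V$ be the set of sequences on which $I_x^\varepsilon(\eta_t)<\ell_t(x)-\varepsilon L/2$ for some $t,x$. Then some $(f^\star,\varepsilon)$-feasible plan costs at most $\langle\eta_T,\Delta\rangle+KL\,\mathbb 1_{\mathcal V}$ on every sequence. In particular, $\mathcal C_T^\varepsilon(f^\star,\mathcal P)\le KL$.*

*Proof.* Put $c=\Delta_{\min}^2/(4A)$ and $k_0=\lceil2L/c\rceil$. Let $s$ be the first round in which $w$ has such a violation. This round can be recognized from $x_{1:s}$. Follow $w$ before round $s$. From round $s$ on, play uniformly at the next $k_0$ appearances of each context, and optimally afterwards. The cost bound is immediate.

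Suppose $x$ appears $k$ times in rounds $s,\dots,t$. By superadditivity and (3), the new plan has information at least $I_x^\varepsilon(\eta_{s-1})+c\min(k,k_0)$ at time $t$. If $k\ge k_0$, this is at least $2L$. Otherwise, since $\ell_t(x)\le\ell_{s-1}(x)+\log(1+k)$, it is at least
$$\ell_t(x)-\varepsilon L/2-\sup_{k\ge0}\{\log(1+k)-ck\}.$$
The supremum is a constant, so (1) holds. For the last claim, start from a plan that plays only optimal arms. ∎

## B Geometry of the Alternatives

Here $\Phi$ is finite. A *piece* is specified by $\phi$, $x$, an arm $b$ and a nonempty set $\mathcal B\subseteq\mathcal A\setminus\{b\}$. With $z_a=e_{x,b}-e_{x,a}$, it is the polyhedron
$$H^\varepsilon=\{h\in\operatorname{Im}F_\phi:\langle z_a,h\rangle\ge\varepsilon\ \ \forall a\in\mathcal B\}.$$
The set $\Lambda_x^\varepsilon(f)$ is the union of the pieces at $x$ with $\mathcal B=\mathcal A_f(x)$. In particular, it is closed.

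The next lemma is a polyhedral version of the uniform boundedness of weighted least squares (Stewart, 1989).

**Lemma 3 (Bounded alternatives).** *For each $f\in\mathbb R^{XA}$ there is $B$ such that, for every piece, every $\varepsilon\in[0,1]$ and every $h\in H^\varepsilon$, some $h'\in H^\varepsilon$ has $|h'-f|\le|h-f|$ and $\|h'-f\|_\infty\le B$. Consequently, for $k\ge0$ and $\varepsilon\in(0,1]$,*
$$I_x^\varepsilon(\eta+k\mathbf 1)\le I_x^\varepsilon(\eta)+Kk.\tag{4}$$

*Proof.* Let $O$ be a closed orthant containing $h-f$. The recession cone of the polyhedron $\{(u,e):u\in O,\ e\in[0,1],\ f+u\in H^e\}$ lies in $O\times\{0\}$. Write $(h-f,\varepsilon)$ as a point of the associated polytope plus an element of this cone, and discard the latter. This keeps $\varepsilon$ and does not increase any $|u(y,a)|$. There are finitely many pieces and orthants, so one $B$ works for all. ∎

The proof of the next lemma uses sign-conformal decompositions, an idea from Rockafellar (1969).

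**Lemma 4 (Stability and truncation).** *There is a finite set $\mathcal L$ of linear forms on $\mathbb R^{XA}$, depending only on $\Phi$, with the following property. Write $g\sim_\gamma f^\star$ if $|\lambda(g)-\lambda(f^\star)|\le\gamma|\lambda(f^\star)|$ for all $\lambda\in\mathcal L$. For each $f^\star$ there are $\varepsilon_0>0$ and $K$ such that, for all $\varepsilon\in(0,\varepsilon_0]$, all $\eta$ and all $x$:*

*(a) If $g\sim_\gamma f^\star$ with $\gamma\le1/2$, then $\mathcal A_g=\mathcal A^\star$, $(1-\gamma)\Delta\le\Delta_g\le(1+\gamma)\Delta$, and*
$$(1-\gamma)^2I_x^\varepsilon(\eta)\le I_x^\varepsilon(\eta;g)\le(1+\gamma)^2I_x^\varepsilon(\eta).$$

*(b) If $I_x^\varepsilon(\eta)\ge u\ge0$ and $M>0$, then $I_x^\varepsilon(\eta\wedge M)\ge u-Ku^2/(\varepsilon^2M)$.*

*Proof.* **A dual formula.** Fix a piece that is nonempty for one $\varepsilon>0$, and hence for all. Consider the polyhedral cone
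$$Q=\Big\{(y,s):\ \exists\mu\in[0,\infty)^{\mathcal B},\ \ y-\sum_a\mu_az_a\perp\operatorname{Im}F_\phi,\ \ s=\sum_a\mu_a\Big\}.$$
Let $d_\eta(f)=\inf_{h\in H^\varepsilon}\|h-f\|_\eta$. Let $\|y\|^2_{1/\eta}=\sum y^2/\eta$, with $0/0=0$ and $u/0=\infty$ for $u>0$. We claim that
$$d_\eta(f)=\max\{\varepsilon s-\langle y,f\rangle:(y,s)\in Q,\ \|y\|_{1/\eta}\le1\}.\tag{5}$$
For $h\in H^\varepsilon$ and any admissible $(y,s)$, we have $\varepsilon s-\langle y,f\rangle\le\langle y,h-f\rangle\le\|h-f\|_\eta$. Conversely, a minimizer $h$ exists by Lemma 3. The KKT conditions give $(y,s)\in Q$ with $y=\operatorname{diag}(\eta)(h-f)$ and $\langle y,h\rangle=\varepsilon s$. Then $\varepsilon s-\langle y,f\rangle=d_\eta(f)^2$ and $\|y\|_{1/\eta}=d_\eta(f)$. Normalizing proves (5). If $d_\eta(f)=0$, take $(y,s)=0$.

**Generators.** For each closed orthant $O$, fix finitely many generators $(y_j,s_j)$ of $Q\cap(O\times\mathbb R)$, and put $v_j(f)=\varepsilon s_j-\langle y_j,f\rangle$. Deleting a term from a nonnegative combination of vectors in one orthant cannot increase $\|\cdot\|_{1/\eta}$. Therefore
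$$d_\eta(f)=\max_O\ \max\Big\{\sum_jc_j\,v_j(f)_+:\ c\ge0,\ \Big\|\sum_jc_jy_j\Big\|_{1/\eta}\le1\Big\},\tag{6}$$
and some maximizer uses only terms with $v_j(f)>0$.

Let $\mathcal L$ contain the forms $\langle y_j,\cdot\rangle$ for all pieces and orthants, together with all forms $f\mapsto f(x,a)-f(x,a')$. Choose $\varepsilon_0\le1$ so that $\varepsilon_0s_j<\frac12\langle y_j,f^\star\rangle$ whenever $\langle y_j,f^\star\rangle>0$.

**Part (a).** The difference forms give the claims about $\mathcal A_g$ and $\Delta_g$. Hence $g$ and $f^\star$ have the same pieces. If $\langle y_j,f^\star\rangle>0$, then $v_j(g)$ and $v_j(f^\star)$ are both negative. Otherwise $|v_j(g)-v_j(f^\star)|\le\gamma|\langle y_j,f^\star\rangle|\le\gamma v_j(f^\star)$. In both cases,
$$(1-\gamma)v_j(f^\star)_+\le v_j(g)_+\le(1+\gamma)v_j(f^\star)_+ .$$
Apply (6) and minimize over the pieces.

**Part (b).** If $v_j(f^\star)>0$, then either $\langle y_j,f^\star\rangle<0$, or $\langle y_j,f^\star\rangle=0$ and $s_j>0$. So $v_j(f^\star)\ge\kappa\varepsilon\|y_j\|_2$ for some $\kappa>0$ that does not depend on $\varepsilon$.

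Write $d=d_\eta(f^\star)$. A maximizer of (6) that uses only such terms gives $(y,s)\in Q$ of value $d$, with $\|y\|_{1/\eta}\le1$ and $\|y\|_2\le d/(\kappa\varepsilon)$. Since $1/(\eta\wedge M)\le1/\eta+1/M$, formula (5) yields
$$d_{\eta\wedge M}(f^\star)^2\ge\frac{d^2}{1+d^2/(\kappa^2\varepsilon^2M)}\ge2u-\frac{4u^2}{\kappa^2\varepsilon^2M}.$$
The last step uses that the middle expression increases in $d^2$, and that $d^2\ge2u$. ∎

**Lemma 5 (Optimal pairs).** *For large $T$, the following holds for all $\eta$, all $x\in S$, all $u\le2L$ and all $\varepsilon\ge L^{-1/4}$. If $J_x^S(\eta)\ge u$, then $I_x^\varepsilon(\eta+L^3\mathbf 1^\star_S)\ge u-1$.*

*Proof.* We may take $\varepsilon=L^{-1/4}$ and $u\ge1$. Suppose $I_x^\varepsilon(\eta+R\mathbf 1_S^\star)<u-\frac12$ for every $R$. By Lemma 3, this is witnessed by bounded alternatives $h_R$. A limit point $h$ as $R\to\infty$ lies in $\Lambda(x,S)$ and satisfies $\frac12\|h-f^\star\|_\eta^2\le u-\frac12$. This contradicts $J_x^S(\eta)\ge u$.

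So $I_x^\varepsilon(\eta+R\mathbf 1^\star_S)\ge u-\frac12$ for some $R$. By Lemma 4(b), truncating this allocation at $M=L^3$ loses at most $KL^{-1/2}\le\frac12$. ∎

## C Proof of Theorem 1

Let $\gamma=\varepsilon/8$. By Lemma 3, the infimum defining $I_x^\varepsilon$ can be restricted to a compact subset of $\Lambda_x^\varepsilon$ that does not depend on $\eta$. Each point $h_0$ of this set satisfies $(h_0-f^\star)^2\le(1+\gamma)(h-f^\star)^2$ coordinatewise for all $h$ in a neighborhood of $h_0$. Compactness gives a finite set $G_x\subseteq\Lambda_x^\varepsilon$ with
$$\min_{h\in G_x}\tfrac12\|h-f^\star\|_\eta^2\le(1+\gamma)I_x^\varepsilon(\eta)\qquad\text{for all }\eta.$$

Take the plan induced by the strategy. Consider a sequence on which $D_h\le\gamma L$ for all $h\in\bigcup_xG_x$. There Lemma 1 gives, for all $t$ and $x$,
$$I_x^\varepsilon(\eta_t)\ge\frac{\ell_t(x)-\gamma L}{1+\gamma}\ge\ell_t(x)-3\gamma L\ge\ell_t(x)-\varepsilon L/2 .$$
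The remaining sequences have probability $o(T^{-\gamma/2})$, uniformly over $P\in\mathcal P_T$. Lemma 2 now gives $\mathcal C_T^\varepsilon(f^\star,\mathcal P)\le\mathrm{Reg}_T(f^\star)+KL\cdot o(T^{-\gamma/2})$. ∎

## D Proof of Theorem 2

We prove (b). For (a), skip the initialization, set $g=f^\star$ and $\varepsilon=\max(\varepsilon_T,L^{-1/4})$, and use the same analysis.

By recurrence, there are integers $m=m(T)\to\infty$ such that $p:=\sup_PP(\min_xn_\tau(x)<Am)\to0$. Set
$$\varepsilon=\max\{\varepsilon_T,\ L^{-1/4},\ m^{-1/8},\ p^{1/4}\},\qquad M=\lceil\varepsilon^{-3}L\rceil .$$
Then $\varepsilon\to0$. Since $\varepsilon\ge\varepsilon_T$, it suffices to prove the bound with $\mathcal C_T^\varepsilon$.

### D.1 The Strategy

**Initialization.** In the first $\tau$ rounds, cycle through the arms within each context. If some context appears fewer than $Am$ times, set $g=0$.

Otherwise, let $\bar f$ be the vector of means of the first $m$ rewards of each pair, rounded to $m^{-1}\mathbb Z$. Let $g$ be the Euclidean projection of $\bar f$ onto
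$$\{f:\lambda(f)=0\text{ for all }\lambda\in\mathcal L\text{ with }|\lambda(\bar f)|\le m^{-1/5}\}.$$

Choose a $(g,2\varepsilon)$-feasible plan $w$ whose objective is within $1$ of $\mathcal C_T^{2\varepsilon}(g,\mathcal P)$, or any plan if none is feasible. Since $g$ takes countably many values, this choice is measurable.

**Rounds $t>\tau$.** Let $N$ and $\hat f$ be the counts and empirical means of the earlier pulls made under rules 1, 2 and 4 below. Put $x=x_t$ and
$$\beta_t=\ell_t(x)+\varepsilon L,\qquad\mathcal F_t=\{h\in\mathcal F_\Phi:\tfrac12\|h-\hat f\|_N^2\le\beta_t\}.$$
Draw $\tilde a_t\sim w_t$ and use the first rule that applies.

1. If $(x,\tilde a_t)$ has had fewer than $M$ pulls under this rule, play $\tilde a_t$.
2. If some arm of $x$ has had fewer pulls under this rule than its quota, play it. The quota is $M$ for arms in $\mathcal A_g(x)$ and $\lceil\sqrt\varepsilon L\rceil$ for the others.
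3. If some arm $a$ has $\Delta_h(x,a)\le3\varepsilon$ for all $h\in\mathcal F_t$, play it.
4. Play an arm minimizing $N(x,\cdot)$.

### D.2 The Strategy is Uniformly Good

Fix any true $f\in\mathcal F_\Phi$ and any context sequence.

Suppose $N(x,a)\ge M$ for all $a$. Since $\beta_t\le3L$, every $h\in\mathcal F_t$ is within $\sqrt{6L/M}\le\varepsilon/2$ of $\hat f$ in context $x$. The empirically best arm then qualifies for rule 3. So rule 4 is used at most $M$ times per pair, and $N\le3M$ throughout.

Let $Z(x,a)$ be the sum of the noises of the pulls counted in $N(x,a)$. We use the method of mixtures, as in Abbasi-Yadkori et al. (2011). Mixing the likelihood ratios over $\mathcal N(0,L)$ in each coordinate shows that
$$\prod_{x,a}\big(1+LN(x,a)\big)^{-1/2}\exp\frac{Z(x,a)^2}{2(N(x,a)+1/L)}$$
is a martingale started at $1$. Let $W$ be the maximum over time of $\frac12\|f-\hat f\|^2_N$. For $N\ge1$ we have $N+1/L\le(1+1/L)N$. Hence Ville's inequality gives, for $0\le v\le3L$,
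$$\mathbb P(W>v)\le(1+3ML)^{XA/2}e^{-v/(1+1/L)}\le L^Ke^{-v}.\tag{7}$$

For large $T$, $3\varepsilon$ is below the smallest positive gap of $f$. Rule 3 can then play a suboptimal arm only if $f\notin\mathcal F_t$, which requires $W>\beta_t$. By (7), the expected number of such rounds is at most
$$L^Ke^{-\varepsilon L}X\sum_{k=1}^T\frac1{1+k}=o(1).\tag{8}$$
At most $\tau+3XAM=O(L^{7/4})$ rounds are not played under rule 3. This proves the $O(\log^2T)$ bound.

### D.3 Regret on $f^\star$

**The estimate.** Read the rewards of each pair from an i.i.d. list that is independent of the contexts. Then $\bar f$ and its projection are defined whether or not the learner observes enough samples, and they are independent of $x_{1:T}$.

With probability at least $1-2XAe^{-\sqrt m/2}$, we have $\|\bar f-f^\star\|_\infty\le2m^{-1/4}$. For large $m$, the forms with $|\lambda(\bar f)|\le m^{-1/5}$ are then exactly those that vanish at $f^\star$. So the subspace contains $f^\star$, and the projection satisfies $\|g-f^\star\|_2\le Km^{-1/4}\le K\varepsilon^2$. It follows that $g\sim_{\varepsilon/4}f^\star$.

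Let $\mathcal E_0$ be the event that $\|\bar f-f^\star\|_\infty\le2m^{-1/4}$ and $\min_xn_\tau(x)\ge Am$.

**The plan.** Let $g\sim_{\varepsilon/4}f^\star$. By Lemma 4(a) and $\ell_t\le2L$, every $(f^\star,\varepsilon)$-feasible plan is $(g,2\varepsilon)$-feasible. Hence $\mathcal C^{2\varepsilon}_T(g,\mathcal P)\le(1+\varepsilon/4)\,\mathcal C_T^\varepsilon(f^\star,\mathcal P)$.

Now apply Lemma 4(a) in the other direction, and use $\mathcal C_T^\varepsilon\le KL$. The plan chosen for $g$ satisfies
$$\sup_P\mathbb E_P\langle\eta_T,\Delta\rangle\le\mathcal C_T^\varepsilon(f^\star,\mathcal P)+K\varepsilon L,\qquad I_x^{2\varepsilon}(\eta_t)\ge\ell_t(x)-3\varepsilon L\quad\forall t,x.\tag{9}$$

**The draws.** Let $\tilde N_t(x,a)$ count the rounds $s\in(\tau,t]$ with $(x_s,\tilde a_s)=(x,a)$. Given $g$ and $x_{1:T}$, each coordinate of
$$\exp\{(1-e^{-\varepsilon})(\eta_t-\eta_\tau)-\varepsilon\tilde N_t\}$$
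is a supermartingale. Since $\tau\le\varepsilon L$, Ville's inequality shows that, with probability at least $1-XAe^{-\varepsilon^2L}$,
$$\tilde N_t\ge(1-\varepsilon)\eta_t-2\varepsilon L\mathbf 1\qquad\text{for all }t\ge\tau.\tag{10}$$

Let $\mathcal E$ be the intersection of $\mathcal E_0$, (10) and $\{W\le\varepsilon^2L\}$. We have $p\le\varepsilon^4$, $\sqrt m\ge\varepsilon^{-4}$ and $\varepsilon^2L\ge\sqrt L$. Together with (7), these give $\mathbb P(\mathcal E^c)=o(\varepsilon^3)$, uniformly over $P\in\mathcal P_T$.

**Rule 4 is never used on $\mathcal E$.** Consider a round $t$, with $x=x_t$, in which rules 1 and 2 do not apply. The counts from rule 1 are $N'=\tilde N_{t-1}\wedge M$. By (10),
$$N'+2\varepsilon L\mathbf 1\ge(1-\varepsilon)(\eta_{t-1}\wedge M).$$
So (4), Lemma 4(b) and (9) give $I_x^{2\varepsilon}(N')\ge\ell_t(x)-K\varepsilon L$. All quotas in context $x$ are filled, so superadditivity and (3) give
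$$I_x^{2\varepsilon}(N)\ge\ell_t(x)-K\varepsilon L+\tfrac14\Delta^2_{\min}\sqrt\varepsilon L>\ell_t(x)+6\varepsilon L$$
for large $T$.

On the other hand, every $h\in\mathcal F_t$ satisfies
$$\tfrac12\|h-f^\star\|_N^2\le(\sqrt{\beta_t}+\sqrt W)^2\le\ell_t(x)+6\varepsilon L\le3L.$$
Thus $h\notin\Lambda_x^{2\varepsilon}$, that is, $\Delta_h(x,a)<2\varepsilon$ for some $a\in\mathcal A^\star(x)$. Every arm of $\mathcal A^\star(x)=\mathcal A_g(x)$ has at least $M$ pulls, so $|h-f^\star|\le\sqrt{6L/M}\le\varepsilon/2$ on these arms. Hence all of them have $\Delta_h\le3\varepsilon$, and rule 3 applies.

**Summing up.** The contributions to the expected regret are as follows.

- The initialization costs $O(\tau)$.
- Rule 3 costs $o(1)$, by (8).
- On $\mathcal E^c$, rules 1, 2 and 4 cost $O(M)$. This contributes $O(M)\cdot o(\varepsilon^3)=o(L)$.
- On $\mathcal E$, rule 2 costs $O(\sqrt\varepsilon L)$ and rule 4 costs nothing.
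- Rule 1 costs at most $\sum_t\Delta(x_t,\tilde a_t)$, whose mean given $\bar f$ and $x_{1:T}$ is at most $\langle\eta_T,\Delta\rangle$. Since $\bar f$ is independent of the contexts, (9) bounds its contribution on $\mathcal E_0$ by $\mathcal C_T^\varepsilon(f^\star,\mathcal P)+K\varepsilon L$.

The total is at most $\mathcal C_T^\varepsilon(f^\star,\mathcal P)+o(L)$. ∎

## E Proofs of Theorems 3 and 4 and Corollary 2

### E.1 Frequencies

Let the contexts be i.i.d. with law $\rho$. Contexts with $\rho(x)=0$ satisfy (2) trivially, so let $\rho(x)>0$. By Doob's inequality, $n_t(x)\le Lt\rho(x)$ for all $t$, except with probability $1/L$.

Apply the same inequality to the waiting times between appearances. Except with probability $1/L$, the $k$-th appearance of $x$ occurs by time $Lk/\rho(x)$ for all $k$. Taking $k=n_t(x)+1$ gives $n_t(x)+1\ge t\rho(x)/L$. So (2) holds with $\delta=\max(\log L,2X)/L$.

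For the process in Corollary 2, $Y=\min_x\inf_t(n_t(x)+1)/t$ is positive almost surely. So (2) holds with $\rho\equiv1$ and $\delta=\max\{(\log L)/L,\ \mathbb P(Y<1/L)\}$. For these frequencies, $\mathcal C_T(\rho)=\mathcal C(\mathcal X)L$. The model is also recurrent, so Corollary 2 follows from Theorems 2 and 3.

### E.2 Proof of Theorem 3

**Lower bound.** Suppose $\mathrm{Reg}_T(f^\star)\le\mathcal C_T(\rho)-\gamma L$ for some $\gamma>0$ and infinitely many $T$. Pick $P\in\mathcal P_T$ and take the induced plan. By (3), $\mathcal C_T(\rho)\le KL$. We may therefore pass to a subsequence along which:

- the labeling of the contexts is constant;
- $b_k/L\to\bar b_k$ for each $k$;
- $\mathbb E_P\eta_T/L\to\bar\eta$ on the suboptimal pairs.

Set $\bar\eta=0$ on the optimal pairs.

Fix $j\le k$ with $\bar b_{k+1}>\bar b_j$, fix $h\in\Lambda(j,[k])$, and let $t=\lfloor e^{b_{k+1}}T^{-2\delta}\rfloor$. On the event (2), every context $y>k$ has $n_t(y)\le T^{-\delta}<1$, so it has not appeared. On the same event, $\ell_t(j)\ge b_{k+1}-b_j-o(L)$. Lemma 1 therefore gives, on this event,
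$$\tfrac12\sum_{y\le k}\sum_a\eta_t(y,a)\big(h(y,a)-f^\star(y,a)\big)^2\ge b_{k+1}-b_j-o(L)-D_h.\tag{11}$$

Only suboptimal pairs contribute to the left side. Bound $\eta_t$ by $\eta_T$, take expectations and divide by $L$. Since $h$ was arbitrary, $J_j^{[k]}(\bar\eta)\ge\bar b_{k+1}-\bar b_j$. This inequality is trivial when $\bar b_{k+1}=\bar b_j$.

By (3), an allocation of the form $L(\bar\eta+o(1)\mathbf 1)$ is then feasible for $\mathcal C_T(\rho)$. So $\mathcal C_T(\rho)\le\mathrm{Reg}_T(f^\star)+o(L)$ along the subsequence, a contradiction.

**Upper bound.** Take a feasible $\eta$ that vanishes on the optimal pairs and costs at most $\mathcal C_T(\rho)+1$. Its entries are $O(L)$. Let $q=\lceil2AL^3\rceil$.

At each of the first $q$ appearances of $x$, give arm $a$ probability $(\eta+L^3\mathbf 1^\star_{\mathcal X})(x,a)/q$, and put the remaining mass on an optimal arm. Afterwards play optimally. This plan costs at most $\langle\eta,\Delta\rangle$ on every sequence.

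Assume (2), fix $t$, and put $s=\delta L+\log(q+1)$. The contexts with $t\rho(x)\ge e^s$ form an initial segment $[k]$, possibly empty, and each of them has appeared at least $q$ times. There are two cases.

- For $j>k$, we have $n_t(j)\le e^{2s}$, so $\ell_t(j)\le2s+1$.
- For $j\le k$, we have $\ell_t(j)\le\log t-b_j+s+1$ and $b_{k+1}\ge\log t-s$. Lemma 5 gives $I_j^\varepsilon(\eta_t)\ge b_{k+1}-b_j-1$ for all $\varepsilon\ge L^{-1/4}$.

In both cases $I_j^\varepsilon(\eta_t)\ge\ell_t(j)-2s-2$. Take $\varepsilon_T=\max\{L^{-1/4},(4s+4)/L\}$. Lemma 2 makes the plan feasible at an extra expected cost of at most $K\delta L$. ∎

### E.3 Proof of Theorem 4

**Lower bound.** For each ordering $\sigma$, consider the following sequence. It cycles through $\mathcal X$ in a fixed order for $\tau$ rounds. It then shows $\sigma_1,\dots,\sigma_X$ in consecutive blocks of length $\lfloor(T-\tau)/X\rfloor$, and is padded arbitrarily. This sequence belongs to $\mathcal P_T^m$.

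For a suboptimal pair $(\sigma_k,a)$, let $L\eta_T^\sigma(\sigma_k,a)$ be its expected number of pulls during block $k$. Set $\eta_T^\sigma=0$ on the optimal pairs. This family is non-anticipating, and $L\langle\eta_T^\sigma,\Delta\rangle\le\mathrm{Reg}_T(f^\star)$.

We may assume that the lower limit in the theorem is finite. Pass to a subsequence that realizes it and along which each $\eta_T^\sigma$ converges to some $\eta^\sigma$.

Fix $h\in\Lambda(\sigma_k,\{\sigma_1,\dots,\sigma_k\})$ and apply Lemma 1 at the end of block $k$. There $\ell_t(\sigma_k)=L-O(1)$ and $D_h=o(L)$, while the first $\tau$ rounds contribute $o(L)$ to the divergence. Dividing by $L$ shows that $(\eta^\sigma)$ satisfies the constraint given by $h$. So $(\eta^\sigma)$ is feasible for $\mathcal C_{\rm adv}$, which proves the bound.

**Upper bound.** Take a feasible family that vanishes on the optimal pairs and has value at most $\mathcal C_{\rm adv}+1/L$. Its entries are at most $K$. Write $u_{\sigma_1\dots\sigma_k}=\eta^\sigma(\sigma_k,\cdot)$, and let $q=\lceil2AL^3\rceil$ again.

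The plan runs $q$ scaled-down copies of the ordering game, so that each move of a copy takes a single round.

- At the first $q$ appearances of $x$, it plays uniformly on $\mathcal A^\star(x)$.
- Appearance number $q+i$ of $x$, for $1\le i\le q$, belongs to copy $i$. Let $(\sigma_1,\dots,\sigma_k)$, with $\sigma_k=x$, list the contexts that have reached their $(q+i)$-th appearance, in the order in which they did so. The plan gives the suboptimal arms the probabilities $(L/q)u_{\sigma_1\dots\sigma_k}$ and puts the rest on an optimal arm.
- Afterwards it plays optimally.

The list of each copy is a prefix of an ordering. So each copy costs at most $(L/q)(\mathcal C_{\rm adv}+1/L)$, and the total is at most $\mathcal C_{\rm adv}L+1$ on every sequence.

It remains to check (1). If $n_t(x)<2q$, then $\ell_t(x)\le\varepsilon_TL$ and there is nothing to prove.

Otherwise let $S=\{y:n_t(y)\ge q\}$. The list of every copy contains $x$ and is contained in $S$. By monotonicity in $S$, the allocation of each copy has $J_x^S\ge L/q$. By superadditivity, their sum has $J_x^S\ge L$. Each optimal pair of a context in $S$ has received mass at least $L^3$. Lemma 5 therefore gives $I_x^{\varepsilon_T}(\eta_t)\ge L-1\ge\ell_t(x)-\varepsilon_TL$. ∎

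## F Proofs of Propositions 1–4

### F.1 Proof of Proposition 1

The constraints defining $\mathcal C_{\rm TPL}$ include ours, so $\mathcal C(\mathcal X)\le\mathcal C_{\rm TPL}$.

Conversely, let $\eta$ be feasible for $\mathcal C(\mathcal X)$ and let $\gamma>0$. Suppose $(1+\gamma)\eta+R\mathbf 1^\star_{\mathcal X}$ violates the constraint of TPL for every $R$. Apply Lemma 3 with $\varepsilon=0$ and let $R\to\infty$. We obtain $\phi$, $x$, $a\ne\pi^\star(x)$ and $h\in\operatorname{Im}F_\phi$ such that $h$ agrees with $f^\star$ on the optimal pairs and
$$h(x,a)\ge h(x,\pi^\star(x)),\qquad\tfrac12\|h-f^\star\|^2_\eta\le1/(1+\gamma).$$

Consider the affine space of elements of $\operatorname{Im}F_\phi$ that agree with $f^\star$ on the optimal pairs. By nondegeneracy, the form $h\mapsto h(x,a)-h(x,\pi^\star(x))$ is not identically zero on it. So $h$ is a limit of elements of $\Lambda(x,\mathcal X)$, which contradicts $J_x^{\mathcal X}(\eta)\ge1$. Hence $\mathcal C_{\rm TPL}\le(1+\gamma)\langle\eta,\Delta\rangle$, and the two constants are equal.

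For the example, let $f^\star(x,a)=\mathbb 1\{a=1\}$. Let $\phi_1=f^\star$, and let
$$\phi_2(1,1)=(1,0),\qquad\phi_2(1,2)=\phi_2(2,1)=(0,1),\qquad\phi_2(2,2)=(0,0).$$
The only elements of $\mathcal F_\Phi$ that agree with $f^\star$ on the optimal pairs are $f^\star$ and $h=f^\star+e_{1,2}$. The function $h$ forces $\eta(1,2)\ge2$ in the program of TPL. But arm 1 is still optimal for $h$ in both contexts, so $\mathcal C(\mathcal X)=0$.

For a fixed $\rho$ of full support, Theorems 2 and 3 give regret $o(\log T)$ on $f^\star$ and $O(\log^2T)$ on every instance. Restarting on epochs of lengths $2^{2^k}$ removes the knowledge of $T$ and preserves both bounds. The strategy can also be made deterministic at cost $O(1)$, by using the difference of two initial rewards of one pair as a random seed. ∎

### F.2 Proof of Proposition 2

For $x<X$ and $a\ne1$, let $F_{\phi_{x,a}}$ have columns $f^\star$ and $e_{x,a}+e_{X,1}$. These representations are realizable. They are HLS because $(1,0)$ and $(1,1)$ are features of optimal pairs.

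Agreement with $f^\star$ at the pair $(1,1)$ forces $\theta_1=1$. Agreement at $(X,1)$ then forces $\theta_2=0$. So $\Lambda(j,\mathcal X)$ is empty for all $j$, and $\mathcal C_{\rm TPL}=\mathcal C(\mathcal X)=0$ by Proposition 1.

For $j\le k<X$, the set $\Lambda(j,[k])$ consists of the functions $f^\star+\theta(e_{j,a}+e_{X,1})$ with $a\ne1$ and $\theta>1$. So $J_j^{[k]}(\eta)=\frac12\min_{a\ne1}\eta(j,a)$. The optimum is $\eta(j,a)=2(b_X-b_j)$, and $b_j=O(1)$ for $j<X$. ∎

### F.3 Proof of Proposition 3

Let $\eta^i$ be feasible for $\mathcal C([i])$, and put $\eta=\sum_i(b_{i+1}-b_i)\eta^i$. Then
$$J_j^{[k]}(\eta)\ge\sum_{i=j}^k(b_{i+1}-b_i)=b_{k+1}-b_j,$$
which gives the first inequality. For the second, use an ordering that lists $S$ first. For the third, use in each context $x$ an allocation feasible for $\mathcal C(\{x\})$, whatever the ordering.

The example uses growing features, as do the minimax lower bounds of Li et al. (2019). Let $A=2$ and $B>1$. Take $\phi(x,1)=(1,0)$, $\phi(x,2)=(0,B^x)$ and $\theta^\star=(1,0)$. Then
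$$J_x^S(\eta)=\tfrac12\sum_{y\in S}\eta(y,2)B^{2(y-x)}.$$
The constraint for $x=\max S$ forces a cost of at least $2$, and putting mass $2$ on that context is feasible. So $\mathcal C(S)=2$.

Now let $c$ be the cost of a feasible family on the increasing ordering $\sigma$. Its constraints give $\eta^\sigma(x,2)+c/B^2\ge2$ for every $x$. Summing over $x$ yields $c\ge2X/(1+X/B^2)$. Take $B$ large. ∎

### F.4 Proof of Proposition 4

We adapt the harmonic lower bound for online covering (see Buchbinder and Naor, 2009).

**Construction.** Let $p=X-1$, $H=\sum_{i\le p}1/i\ge\log X$ and $B^2=9H$. Index both contexts and arms by $0,\dots,p$. For large $T$, put $\rho(j)=T^{-j/X}$ for $j\ge1$, and give the remaining mass to context $0$. Fix an injection $v$ from the subsets of $[p]$ into $[1,2]$.

For a permutation $\pi$ of $[p]$, let $U_j=\{\pi(j),\dots,\pi(p)\}$. Define $f_\pi(0,0)=1$ and $f_\pi(j,0)=v(U_j)$, with all other entries zero. For $k\in[p]$, obtain $h_{\pi,k}$ from $f_\pi$ by setting:

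- the entry $(k,1)$ to $3$;
- the entries $(0,a)$ with $a\in U_k$ to $-B$;
- all entries of the contexts $j>k$ to $0$.

Let $\Phi$ consist of all the $f_\pi$ and $h_{\pi,k}$, viewed as one-dimensional representations.

**The complexity.** Take $f^\star=f_\pi$. Agreement at $(0,0)$ forces $\theta=1$. No $f_{\pi'}$ is an alternative, and $h_{\pi',i}$ is an alternative only in context $i$. Moreover, $h_{\pi',i}$ agrees with $f_\pi$ on the optimal pairs of contexts $0,\dots,k$ only if $i\ge k$ and $\pi'$ has the same sets $U_1,\dots,U_k$.

So the only constraints of $\mathcal C_T(\rho)$ come from the functions $h_{\pi,k}$. They read
$$B^2\sum_{a\in U_k}\eta(0,a)+9\eta(k,1)\ge2L/X,\qquad k\in[p].$$
All positive gaps are at least $1$, and $B^2\ge9$. Hence $\mathcal C_T(\rho)=2L/(XB^2)$, attained by using only the pair $(0,\pi(p))$.

**Any strategy pays more.** Let $t_k=\lfloor T^{(k+1)/X-2\delta}\rfloor$, and let $G$ be the event (2). For the plan induced under $f_\pi$, put $y_k^\pi(a)=\mathbb E_P[\mathbb 1_G\,\eta_{t_k}(0,a)]$.

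On $G$, no context beyond $k$ appears by time $t_k$. So $y_k^\pi$ and $U_k$ depend only on $\pi(1),\dots,\pi(k-1)$. By (11), uniformly over the finitely many $\pi$,
$$B^2\sum_{a\in U_k}y_k^\pi(a)+9\,\mathrm{Reg}_T(f_\pi)\ge2L/X-o(L).$$

For $k=1,\dots,p$ in turn, choose $\pi(k)\in U_k$ to maximize $y_k^\pi$. Since $|U_k|=p-k+1$,
$$\mathrm{Reg}_T(f_\pi)\ge\sum_ky_k^\pi(\pi(k))\ge\frac H{B^2}\Big(\frac{2L}X-9\,\mathrm{Reg}_T(f_\pi)-o(L)\Big).$$
With $B^2=9H$, this gives $\mathrm{Reg}_T(f_\pi)\ge\frac H2\,\mathcal C_T(\rho)-o(L)$. Some permutation is chosen for infinitely many $T$, and it gives the required instance. ∎
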